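# Optimal stopping boundaries for testing sufficient decrease under moment bounds on the noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Rinaldi, and Vicente decide whether a trial step of length $\delta$ achieves sufficient decrease by summing noisy observations until the sum leaves the region between two boundaries. For Gaussian noise and constant boundaries, they obtain an expected sample size of $O(\delta^{-2-r})$ when the decrease is $\Theta(\delta^r)$. We determine how far this can be lowered for $0<r<2$, when their accuracy conditions must hold for every noise obeying a known bound on its $p$th moment, $p\ge2$.

Under a variance bound ($p=2$), symmetric boundaries cannot improve the exponent $2+r$. Arbitrary boundaries lower it to $4(1+r)/3$ and no further. For general $p$, the best exponent over all boundaries is $\max\{2r,\,2(2+pr)/(2p-1)\}$.

For $r<2/(p-1)$ we also find the exact leading term of the cost per accepted step, which contains an iterated logarithm. A test that does not know $r$ comes arbitrarily close to it, and no boundaries beat it outside a set of values of $r$ of vanishing measure. For unrestricted tests, the optimal worst-case cost is $\Theta(\delta^{-2r}\log(1/\delta))$. Hence comparing sums with boundaries is order optimal exactly when $r\ge2/(p-1)$. All sample size bounds concern a single test, not a whole optimization run.

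## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ can be accessed only through independent evaluations $F(x,\xi)$ with mean $f(x)$. Many derivative-free optimization (DFO) methods move from $x$ to $x+\delta d$ when $f(x)-f(x+\delta d)\ge c\delta^2$. Under noise, this amounts to deciding the sign of the mean $\mu$ of
$$Y=c\delta^2-F(x,\xi)+F(x+\delta d,\xi').$$

Ding, Rinaldi, and Vicente [6] showed that a weak form of accuracy is enough for direct search. A good step must be accepted with probability at least $1/2$, and a bad one with probability at most $C/\mu$, where $C$ is a multiple of $\delta^2$. They introduced a family of tests that compare the partial sums of copies of $Y$ with two arbitrary sequences of boundaries. They analyzed constant symmetric boundaries under Gaussian noise, and suggested that the approach should extend to any noise with a known variance bound.

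We ask what the best member of this family is under such a bound, and how much is lost by staying within the family.

### 1.1 A brief literature review of sequential sampling

Stochastic DFO methods commonly draw a batch of order $\delta^{-4}$ per iteration; see [7] for a recent example. Smaller batches are obtained in [13] from higher moments combined with a different decrease threshold. The direct search of [1] uses a sequential test with symmetric square-root boundaries and assumes sub-Gaussian noise. The bound $O(\delta^{-2-r})$ in [6] comes from Wald's approximation for Gaussian noise.

In statistics, curved boundaries for testing the sign of a mean are well understood in exponential families [12]. Farrell [8] showed that adapting to an unknown small mean costs an iterated logarithm. The nonparametric version in [2] holds for all but a sparse set of alternatives, and our Lemma 3.2 follows the same principle. These bounds apply to all tests, so they do not measure the loss caused by using partial sums.

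For a fixed sample size, Catoni [4] used laws with rare large values to show that the empirical mean is suboptimal under a variance bound. He proposed a robust replacement, which was made sequential in [15]. We borrow both ideas. To our knowledge, the optimal boundaries for partial sums under the accuracy conditions of [6] were not known.

### 1.2 Our contribution

Suppose that $E|Y-\mu|^p\le\sigma^p$, and let $g=-\mu>0$ be the margin by which sufficient decrease holds. Define
$$m_*=\left(\frac{\sigma^{p+1}\sqrt{2\log\log(\sigma/C)}}{C\,g^p}\right)^{2/(2p-1)}.\tag{1.1}$$
Let $g/\sigma=(C/\sigma)^{r/2}$ with $0<r<2/(p-1)$, and let $C\to0$. Our main results, Theorems 3.1 and 4.1, identify $m_*$ as the optimal expected number of samples per accepted step in the family of [6]. The lower bound holds for every $r$ up to a constant and the iterated logarithm. It holds with the exact constant outside a set of values of $r$ of vanishing measure.

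For $p=2$ and $0<r<2$, the results are as follows, with logarithmic factors omitted.

| Class of tests | Optimal sample size | Case $r=1$ |
|---|---|---|
| Symmetric boundaries (only the bound on false acceptance imposed) | $\delta^{-2-r}$ | $\delta^{-3}$ |
| Arbitrary boundaries | $\delta^{-4(1+r)/3}$ | $\delta^{-8/3}$ |
| All sequential tests (worst case over the noise) | $\delta^{-2r}$ | $\delta^{-2}$ |

The middle row has a simple explanation. Take $\sigma=1$, and suppose the test accepts at time $l$ when the sum is below $-\beta$. A bad step with mean about $1/\sqrt l$ cannot be reliably rejected by that time. Meanwhile it can produce an outlier of size $-\beta$ with probability about $l/\beta^2$. Accuracy therefore forces $\beta^2\gtrsim\sqrt l/C$.

Steps with larger means would force a more distant boundary, but they can be rejected before an outlier is likely to occur. Early rejection thus permits early acceptance, and symmetric boundaries cannot exploit this.

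Section 2 states the test problem. Section 3 proves the lower bounds, and Section 4 gives the matching tests. Section 5 applies them to direct search.

## 2 Sequential tests under a moment bound

### 2.1 The test problem

Dividing $Y$ and $C$ by $\sigma$, we take $\sigma=1$. For $p\ge2$, let $\mathcal P_p$ be the set of laws with $E|Y-\mu|^p\le1$, where $\mu=E[Y]$. Note that $\mathcal P_p\subseteq\mathcal P_2$. Let $Y^1,Y^2,\dots$ be independent copies of $Y$, and put
$$S_l=Y^1+\dots+Y^l,\qquad M_l=S_l-\mu l.$$
A sequential test consists of a stopping time $m$ and a decision, taken at time $m$, to accept or reject the step. The following definition is that of [6], imposed on a class of laws.

**Definition 2.1.** A test is *$C$-accurate on $\mathcal P_p$* if every law in $\mathcal P_p$ satisfies
$$P(\text{reject})\le1/2\quad\text{when }\mu\le0,\tag{2.1}$$
$$\mu\,P(\text{accept})\le C\quad\text{when }\mu>0.\tag{2.2}$$

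**Definition 2.2** ([6, Test 2.1]). A *boundary test* is given by numbers $-\infty\le b_l\le a_l\le\infty$. It stops at the first $l$ with $S_l\le b_l$ or $S_l\ge a_l$. It accepts if $S_l\le b_l$, and rejects otherwise. It is *symmetric* if $b_l=-a_l$ for all $l$.

When $\mu=-g<0$, we measure the cost by
$$\mathcal N=E[m]/P(\text{accept}).$$
By (2.1), $E[m]\le\mathcal N\le2E[m]$, so this normalization matters only for constants. It prevents a test from saving samples by discarding good steps at random.

### 2.2 Notation and standard inequalities

Asymptotic notation refers to $C\to0$, with $p$ and the parameters $r_0,\eta$ below fixed. Unless stated otherwise, it is uniform over tests and laws. We write
$$Q=\log(1/C),\qquad\Lambda=\log Q,\qquad u_l=(\sqrt l/C)^{1/p},\qquad\beta_l=(\sqrt{2\Lambda l}/C)^{1/p}.$$
With $m_0=(Cg^p)^{-2/(2p-1)}$ and $m_*$ as in (1.1),
$$\frac{gl}{u_l}=\Big(\frac l{m_0}\Big)^{1-\frac1{2p}},\qquad\frac{gl}{\beta_l}=\Big(\frac l{m_*}\Big)^{1-\frac1{2p}}.\tag{2.3}$$
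We denote by $\kappa\ge1$ the $L^p$ norm of a standard Gaussian variable. Three known inequalities are used repeatedly.

- **Hájek–Rényi [10].** If $\operatorname{Var}Y\le v$ and $0<x_1\le x_2\le\cdots$, then $P(|M_l|\ge x_l\text{ for some }l\le t)\le v\sum_{l\le t}x_l^{-2}$.
- **Pinsker [3].** Samples of size $t$ from $N(w,\varepsilon^2)$ and $N(0,\varepsilon^2)$ are within total variation distance $|w|\sqrt t/(2\varepsilon)$.
- **Kingman [11].** A random walk started at $0$, whose increments have mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$.

Finally, let $m\ge1$ be a bounded stopping time and let the law be in $\mathcal P_2$. Wald's identities give $E[M_m^2]\le E[m]$ and $E[(Y^m-\mu)^2]\le E\sum_{i\le m}(Y^i-\mu)^2\le E[m]$. Hence
$$E|M_{m-1}|\le2\sqrt{E[m]}.\tag{2.4}$$

## 3 Lower bounds on the sample size

### 3.1 Symmetric boundaries

We first show that the order obtained in [6] cannot be improved by symmetric boundaries of any shape.

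**Proposition 3.1.** *Let a symmetric boundary test satisfy (2.2) on $\mathcal P_2$. Suppose that $g\le1$ and $g/C\to\infty$. Then $a_l\ge(1-o(1))/(4C)$ for all $l\le1/(Cg)$. Moreover, every law in $\mathcal P_2$ with mean $-g$ has $E[m]\ge(1-o(1))/(4Cg)$.*

**Proof.** Fix $K>1$. Suppose that $a_t<K\sqrt t$ for some $t\le1/(Cg)$, and put $w=K/\sqrt t$. The two-point law with mean $w$, variance $1$, and lower atom $-w$ gives that atom probability $1/(1+4w^2)$. If the first $t$ observations all equal $-w$, the test accepts. Thus
$$C\ge w(1+4w^2)^{-t}\ge Ke^{-4K^2}\sqrt{Cg},$$
which is eventually false. So $a_t\ge K\sqrt t$ for all $t\le1/(Cg)$.

Now take $l\le1/(Cg)$ with $a_l<\infty$, and let $t$ be the first minimizer of $a_j/j$ over $j\le l$. Then $a_t\le a_l$. Let $Y=a_t/t-2a_tI$, where $I$ is Bernoulli with parameter $q=1/(4a_t^2)$. This law has variance at most $1$ and mean at least $(1-\frac1{2K^2})a_t/t$.

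Its sums satisfy $S_j<a_j$ for $j<t$. If $I=1$ at least once in the first $t$ draws, then $S_t\le-a_t$ and the test accepts. That event has probability at least $qt(1-qt)$, and $qt\le1/(4K^2)$. Hence (2.2) gives $C\ge(1-K^{-2})/(4a_t)$. Since $K$ is arbitrary, the first claim follows.

By Hájek–Rényi, $\max_{l\le1/(Cg)}C|M_l|\to0$ in probability. So for each fixed $\eta>0$, the probability of stopping by time $(1-\eta)/(4Cg)$ tends to zero. $\square$

The bound is sharp within a factor of two. The constant boundaries $\pm1/(2C)$ satisfy (2.2) by Kingman's and Markov's inequalities. Applying (2.4) to $\min(m,t)$ and letting $t\to\infty$ gives $E[m]\le(1+o(1))/(2Cg)$ for them.

Since $2e>4$, the proposition also shows that the Gaussian choice $\pm1/(2eC)$ of [6] violates (2.2) on $\mathcal P_2$ for small $C$.

### 3.2 Arbitrary boundaries

In this subsection we consider a boundary test that is $C$-accurate on $\mathcal P_p$, with $C$ small. Fix $0<r_0<2/(p-1)$, and choose $\nu$ with
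$$\frac{2+pr_0}{2p-1}<\nu<\frac2{p-1}.$$
Put $T=C^{-\nu}$ and $\chi=(1-\nu(p-1)/2)/p>0$. Then $m_*\le T$ whenever $C^{r_0/2}\le g\le1$, and
$$u_l\ge C^{-\chi}\sqrt l\qquad\text{for }l\le T.\tag{3.1}$$
For any law in $\mathcal P_p$ and any $z>0$, Hájek–Rényi gives
$$P(|M_l|\ge zu_l\text{ for some }l\le T)\le2z^{-2}C^{2\chi}.\tag{3.2}$$

The first lemma converts information on the rejection boundary into a bound on the acceptance boundary. It does so by adding rare negative outliers to a law that escapes rejection.

**Lemma 3.1.** *Let $l\le T$, $0\le\varepsilon\le1/(4\kappa)$, and $1/(16\kappa)\le w\sqrt l\le Q$. Let $\alpha$ be the probability that the test, applied to $N(w,\varepsilon^2)$, has not rejected by time $l$. If $\alpha\ge3/8$, then*
$$-b_l\ge(1-o(1))(1-\kappa\varepsilon)\big((\alpha-\varepsilon^2)\,wl/C\big)^{1/p}.$$

**Proof.** Fix $\zeta\in(0,1)$, and set
$$J=(1-\zeta)(1-\kappa\varepsilon)\big((\alpha-\varepsilon^2)wl/C\big)^{1/p},\qquad q=\big((1-\kappa\varepsilon)/J\big)^p.$$
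By (3.1), $Q\sqrt l=o(J)$. Therefore $ql\le l/J^2=o(1)$ and $qJ\le1/J=o(w)$.

Let $Y=Z-JI$, where $Z\sim N(w,\varepsilon^2)$ and $I$ is an independent Bernoulli variable with parameter $q$. Since $E|I-q|^p\le q$, Minkowski's inequality shows that this law is in $\mathcal P_p$. Its mean is $(1-o(1))w$.

By Chebyshev's inequality, with probability at least $\alpha-\varepsilon^2$ the $Z$-walk is not rejected by time $l$ and is at most $wl+\sqrt l$ at that time. The $Y$-walk lies below the $Z$-walk, so on this event it is not rejected by time $l$ either.

Suppose that $b_l\ge wl+\sqrt l-J$. Then, on the same event, one outlier among the first $l$ draws forces acceptance. Hence
$$\mu P(\text{accept})\ge(1-o(1))\,w\,(\alpha-\varepsilon^2)\,ql=(1-o(1))(1-\zeta)^{-p}C,$$
contradicting (2.2). Thus $-b_l>J-(Q+1)\sqrt l=(1-o(1))J$, and $\zeta$ was arbitrary. $\square$

Take $\varepsilon=1/(4\kappa)$ and $w=\varepsilon/(4\sqrt l)$. Condition (2.1) for $N(0,\varepsilon^2)$ and Pinsker's inequality give $\alpha\ge1/2-1/8$. So there is $c_p>0$, depending only on $p$, with
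$$b_l\le-c_pu_l\qquad\text{for all }l\le T.\tag{3.3}$$
By (3.2), a walk with mean zero is thus very unlikely to meet the lower boundary by time $T$. Together with (2.1), this shows that every law in $\mathcal P_p$ with mean zero satisfies
$$P(S_t\ge a_t\text{ for some }t\le T)\le1/2+O(C^{2\chi}).\tag{3.4}$$

Inequality (3.3) already yields the optimal exponent. For the exact constant we need two consequences of (3.4). Fix $\eta\in(0,1/3)$, and call an integer $t\in[Q^{10},T]$ *low* if $a_t\le(1-\eta)\sqrt{2\Lambda t}$. The next lemma shows that low times are sparse.

**Lemma 3.2.** *The low times are covered by at most $Q^{1-\eta}$ intervals of the form $[t,Q^2t]$.*

**Proof.** Put $t_0=0$, and let $t_{i+1}$ be the first low time that is at least $Q^2t_i$. This produces $t_1,\dots,t_j$ with $j=O(Q)$, and the intervals $[t_i,Q^2t_i]$ cover all low times.

Let $Y=\pm1$ with equal probabilities. The events
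$$S_{t_i}-S_{t_{i-1}}\ge\big((1-\eta)\sqrt{2\Lambda}+1\big)\sqrt{t_i},\qquad i=1,\dots,j,$$
are independent. By the Berry–Esseen theorem, each has probability at least
$$Q^{-(1-\eta)^2-o(1)}-O(Q^{-5})\ge Q^{\eta-1}.$$
By Chebyshev's inequality, $S_{t_{i-1}}\ge-\sqrt{t_i}$ for all $i$, except with probability $jQ^{-2}=o(1)$. When this holds, the $i$th event implies $S_{t_i}\ge a_{t_i}$. So (3.4) gives $1-\exp(-jQ^{\eta-1})\le1/2+o(1)$, and hence $j\le Q^{1-\eta}$. $\square$

A test could still spend almost all of the rejection probability allowed by (2.1) at a single time. We now show that it must then keep the upper boundary high at all much later times. Let $t^*$ be the last integer $t\le T$ with $a_t\le5\sqrt{\Lambda t}$, and put $t^*=1$ if there is none. Let $k=14\kappa^2$.

**Lemma 3.3.** *For all $t\le t^*/Q^2$, one has $a_t\ge Q^{-k}\sqrt t$.*

**Proof.** Let $Y\sim N(0,\kappa^{-2})$, which is in $\mathcal P_p$. By (3.4) and Chebyshev's inequality, the event $-\sqrt{t^*}\le S_t<a_t$ has probability at least $1/3$. Independently, $S_{t^*}-S_t\ge(5\sqrt\Lambda+1)\sqrt{t^*}$ has probability at least $Q^{-13\kappa^2}$. The two events together imply $S_{t^*}\ge a_{t^*}$. So (3.4) gives
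$$P(S_t\ge a_t)\le\tfrac12+O(C^{2\chi})-\tfrac13Q^{-13\kappa^2}\le\tfrac12-\tfrac14Q^{-13\kappa^2}.$$
The claim follows because $S_t$ has median zero and density at most $\kappa/\sqrt t$. $\square$

Put $R=Q^{2k+1}$. Call an integer $l\in[R^2,T]$ *regular* if $[l/R,l]$ contains no low time and $t^*\notin[l/R,lR]$. At regular times, (3.3) can be sharpened.

**Lemma 3.4.** *If $l$ is regular, then $b_l\le-(1-\eta)\beta_l$.*

**Proof.** We apply Lemma 3.1 in two ways.

**Case 1:** $t^*>lR$. Take $\varepsilon=0$ and $w=(1-\eta)\sqrt{2\Lambda/l}$. For $l/R\le t\le l$, the time $t$ is not low, so $wt\le(1-\eta)\sqrt{2\Lambda t}<a_t$. For $t<l/R$, Lemma 3.3 gives
$$wt\le\sqrt{2\Lambda t/R}<Q^{-k}\sqrt t\le a_t.$$
Thus $\alpha=1$, and $-b_l\ge(1-o(1))(1-\eta)^{1/p}\beta_l\ge(1-\eta)\beta_l$.

**Case 2:** $t^*<l/R$. Take $\varepsilon=1/Q$ and $w=4\sqrt{\Lambda/l}$. By (2.1) and Pinsker's inequality, rejection by time $l/R$ has probability at most $1/2+2Q\sqrt{\Lambda/R}=1/2+o(1)$.

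For $l/R<t\le l$, we have $a_t>5\sqrt{\Lambda t}\ge wt+\sqrt t$. By Hájek–Rényi, rejection in this range has probability at most $\varepsilon^2(1+\log T)=o(1)$. Hence $\alpha\ge1/2-o(1)$ and $(\alpha-\varepsilon^2)wl\ge(2-o(1))\sqrt{\Lambda l}$. This gives $-b_l\ge\beta_l$. $\square$

We can now state the main lower bound. It applies to every law in the class, including Gaussian ones, because the boundaries are fixed in advance.

**Theorem 3.1.** *Let $p\ge2$, $0<r_0<2/(p-1)$, and $\eta\in(0,1/3)$. Consider a boundary test that is $C$-accurate on $\mathcal P_p$, with $C$ sufficiently small. For every law in $\mathcal P_p$ with mean $-g=-C^{r/2}$, the following hold.*

*(i) For all $r\in[0,r_0]$, one has $\mathcal N\ge c_p'\,(Cg^p)^{-2/(2p-1)}$, where $c_p'>0$ depends only on $p$.*

*(ii) For all $r\in[0,r_0]$ outside a set of Lebesgue measure $O(\Lambda Q^{-\eta})$, one has $\mathcal N\ge(1-3\eta-o(1))\,m_*$. The exceptional set depends on the test but not on the law.*

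**Proof.** We may assume $E[m]<\infty$, so that $P(\text{accept})\ge1/2$. Suppose that, for some $t\le T$,
$$-b_l-gl\ge c_pu_l/2\qquad\text{for all }l\le t.\tag{3.5}$$
By (3.2), acceptance by time $t$ has probability $o(1)$. Hence $E[m]\ge t\,(P(\text{accept})-o(1))$, and $\mathcal N\ge(1-o(1))t$.

By (2.3) and (3.3), condition (3.5) holds when $t$ is a small enough constant multiple of $m_0$. This proves (i).

For (ii), call $r$ exceptional if $[m_*/Q,m_*]$ contains an integer that is not regular. This interval lies in $[R^2,T]$. By Lemma 3.2, the exceptional values of $\log m_*$ lie in at most $Q^{1-\eta}+1$ intervals of length $O(\Lambda)$. Since $\log m_*$ is affine in $r$ with slope $pQ/(2p-1)$, the exceptional set has the stated measure.

Let $r$ be non-exceptional. For $l<m_*/Q$, (2.3) gives $gl\le Q^{-3/4}\beta_l=o(u_l)$, and (3.3) applies. For $m_*/Q\le l\le(1-3\eta)m_*$, it gives
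$$gl\le(1-3\eta)^{3/4}\beta_l\le(1-2\eta)\beta_l.$$
Lemma 3.4 then yields $-b_l-gl\ge\eta\beta_l\ge c_pu_l/2$. So (3.5) holds with $t=(1-3\eta)m_*$. $\square$

Part (i) remains true, with a smaller constant, if the class is restricted to additive noise having the same law at all points. To see this, use $Y=Z-JI+JI'$ in Lemma 3.1, with $I,I'$ independent Bernoulli variables of parameter $q/2$. Then $Y-w$ is a difference of two i.i.d. variables. A negative outlier with no positive one has probability $(1/2-o(1))ql$, and the rest of the argument is unchanged.

### 3.3 Arbitrary tests

For comparison, we record what the classical change of measure gives for all tests.

**Proposition 3.2.** *Let a test satisfy (2.1) and (2.2) for all Gaussian laws of variance $v>0$. If $g/C\to\infty$, then under $N(-g,v)$ one has $\mathcal N\ge(2-o(1))\,v\,g^{-2}\log(g/C)$.*

**Proof.** Assume $E[m]<\infty$, and let $\mu'=g/\log(g/C)$. Let $\pi\ge1/2$ and $\pi'\le C/\mu'$ be the acceptance probabilities under the means $-g$ and $\mu'$. By Wald's inequality [14], $E[m](g+\mu')^2/(2v)$ is at least the relative entropy of Bernoulli$(\pi)$ with respect to Bernoulli$(\pi')$. The latter is at least $\pi\log(\mu'/C)-\log2$. Dividing by $\pi$ gives the claim. $\square$

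## 4 Tests attaining the lower bounds

### 4.1 The proposed boundary test

Fix $p\ge2$ and $\eta\in(0,1/10]$. Put
$$A=(1+4\eta)\sqrt{2\Lambda},\qquad N=\lceil\Lambda/C^2\rceil,\qquad l_0=\lceil(Q/C)^{1/p}\rceil,$$
$$B_l=(1+3\eta)(A\sqrt l/C)^{1/p}+D\sqrt{Ql}.$$
The constant $D=D(p,\eta)$ is chosen in the proof of Lemma 4.1.

**Test 4.1.** Use the boundary test with

- $a_l=A\sqrt l$ for $l<N$;
- $b_l=-\infty$ for $l<l_0$, and $b_l=-B_l$ for $l_0\le l<N$;
- $a_N=b_N=2\sqrt N$.

The test does not depend on $g$, and it stops by time $N$. We begin with three simple estimates.

First, let $\mu\le0$. Rejection before time $N$ has probability $o(1)$ by Proposition A.1 in the appendix. Chebyshev's inequality at time $N$ then gives
$$P(\text{reject})\le o(1)+(2+|\mu|\sqrt N)^{-2}.\tag{4.1}$$
In particular, (2.1) holds for small $C$.

Second, let $\mu>0$. Then
$$\mu P(S_N\le2\sqrt N)\le3/\sqrt N=o(C).\tag{4.2}$$
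This is trivial if $\mu\sqrt N\le3$, and it follows from Chebyshev's inequality otherwise.

Third, let $\mu>0$. Since $S_{m-1}\le A\sqrt m$, (2.4) gives $\mu(E[m]-1)\le(A+2)\sqrt{E[m]}$. Therefore
$$\sqrt{E[m]}\le(A+3)/\min(\mu,1).\tag{4.3}$$

The next lemma bounds false acceptance. Its main source is a single outlier, and (4.3) limits the time available for that outlier to occur.

**Lemma 4.1.** *For small $C$, Test 4.1 satisfies (2.2) on $\mathcal P_p$.*

**Proof.** Let $\mu>0$, $X_i=\mu-Y^i$, and $h(l)=B_l+\mu l$. The function $h$ is increasing, and $h(l)/l$ is decreasing. Acceptance at a time $l<N$ requires $l\ge l_0$ and $X_1+\dots+X_l\ge h(l)$. Call observation $i$ an *outlier* if
$$X_i>\Gamma_i:=h(\max(i,l_0))/(1+2\eta).$$

**An outlier occurs by time $m$.** Let $X$ be a copy of $X_1$ independent of the sample. Since $\{m\ge i\}$ is independent of $X_i$, the probability of this event is at most
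$$P_1=\sum_iP(m\ge i)P(X>\Gamma_i)=E\,\#\{i\le m:\Gamma_i<X\}.$$
We have $\Gamma_i^p\ge G\sqrt i$, where $G=\big(\frac{1+3\eta}{1+2\eta}\big)^pA/C$. So the count is at most
$$\min\{m,\,|X|^{2p}/G^2\}\le\sqrt m\,|X|^p/G.$$
For $\mu\le1$, (4.3) now gives
$$\mu P_1\le\frac{A+3}A\Big(\frac{1+2\eta}{1+3\eta}\Big)^2C\le(1-\eta)C.$$
For $\mu>1$, we use $\Gamma_i\ge\mu l_0/2$ instead. Then
$$\mu P_1\le\mu E[m]\,(2/(\mu l_0))^p\le2^p(A+3)^2C/Q=o(C).$$

**The test accepts before time $N$ with no outlier.** Cover $[l_0,N)$ by the $O(Q)$ blocks $[t,(1+\eta)t]$, where $t=l_0(1+\eta)^j<N$. If acceptance occurs at a time $l$ in such a block, then
$$X_1+\dots+X_l\ge h(t),\qquad\max_{i\le l}X_i\le\frac{1+\eta}{1+2\eta}\,h(t).$$
By Proposition A.2, this has probability at most
$$Kt^2h(t)^{-2p}+K\exp\big(-h(t)^2/(Kt)\big),$$
where $K$ depends only on $p$ and $\eta$. We choose $D=\sqrt{2K}$.

For the first term,
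$$\mu t^2h(t)^{-2p}\le tB_t^{1-2p}\le(C/A)^{2-1/p}\,t^{1/(2p)}.$$
These bounds form a geometric series over the blocks, with sum $O(C^{2-2/p}\Lambda^{1/p-1})=o(C)$.

For the second term, $h(t)^2/t\ge D^2Q+\mu^2$. After multiplication by $\mu$, each block contributes at most $KC^2\mu e^{-\mu^2/K}=O(C^2)$. The total is $O(QC^2)=o(C)$.

Adding (4.2), we obtain $\mu P(\text{accept})\le(1-\eta+o(1))C$. $\square$

It remains to count the samples spent on a good step.

**Theorem 4.1.** *Let $p\ge2$, $\eta\in(0,1/10]$, and $0<r_0<2/(p-1)$. For sufficiently small $C$, Test 4.1 is $C$-accurate on $\mathcal P_p$. For every law in $\mathcal P_p$ with mean $-g$,*
$$\mathcal N=O(m_*+Q/g^2)\quad\text{if }0<g\le1,$$
$$\mathcal N\le(1+12\eta)\,m_*\quad\text{if }C^{r_0/2}\le g\le1.$$

**Proof.** Accuracy follows from (4.1) and Lemma 4.1.

Let $l_1\ge l_0$ be such that $B_l\le(1-\eta)gl$ for all $l\ge l_1$. If $m-1\ge l_1$, then $S_{m-1}>-B_{m-1}$, and so $M_{m-1}\ge\eta g(m-1)$. In all cases, therefore, $m-1\le l_1+|M_{m-1}|/(\eta g)$. By (2.4),
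$$\sqrt{E[m]}\le\sqrt{l_1+1}+2/(\eta g).\tag{4.4}$$

Since $g\le1$, we have $l_0=o(m_*)$. For $l\ge m_*$, (2.3) gives
$$\frac{B_l}{gl}\le(1+3\eta)(1+2\eta)\Big(\frac{m_*}l\Big)^{3/4}+D\sqrt{\frac Q{g^2l}}.$$
So we may take $l_1=O(m_*+Q/g^2)$, which proves the first bound.

If $g\ge C^{r_0/2}$, then $g^2m_*\ge(g^{p-1}/C)^{2/(2p-1)}$ is at least a positive power of $1/C$. The term containing $D$ is then $o(1)$. For $0<\eta\le1/10$,
$$(1+3\eta)(1+2\eta)<(1-\eta)(1+11\eta)^{3/4},$$
so we may take $l_1=(1+11\eta)m_*$. Now (4.4) gives $E[m]\le(1+11\eta+o(1))m_*$, and (4.1) gives $P(\text{accept})=1-o(1)$. $\square$

For $g=C^{r/2}$ with $2/(p-1)\le r<2$, the first bound is $O(Q/g^2)$. This matches the order in Proposition 3.2, applied with $v=\kappa^{-2}$.

### 4.2 A test with a robust statistic

When $r<2/(p-1)$, Theorem 3.1 exceeds Proposition 3.2 by a power of $1/C$. We now show that this gap is due to the use of $S_l$. The construction adapts the supermartingales of [4, 15] to condition (2.2).

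Let $\varphi(x)=\log(1+\hat x+\hat x^2/2)$, where $\hat x$ is the projection of $x$ onto $[-1,1]$. This function is nondecreasing and $1$-Lipschitz, takes values in $[-\log2,\log\frac52]$, and satisfies
$$x-\tfrac12x^2\min(1,|x|)\le\varphi(x)\le\log(1+x+x^2/2).\tag{4.5}$$
Let $\mathcal G$ be the set of the $O(Q^2)$ numbers $C(1+1/Q)^j\le1$, $j\ge0$. For $\lambda\in\mathcal G$, put
$$V_l^\lambda=\sum_{i\le l}\big(\varphi(-\lambda Y^i)-\lambda^2/2\big),\qquad z_\lambda=2+\log(12|\mathcal G|\lambda/C).$$

**Test 4.2.** Proceed as in Test 4.1, but for $l<N$ replace the acceptance condition $S_l\le b_l$ by the condition that $V_l^\lambda\ge z_\lambda$ for some $\lambda\in\mathcal G$.

**Proposition 4.1.** *For small $C$, Test 4.2 is $C$-accurate on $\mathcal P_2$. Fix $r\in(0,2)$ and let $g=C^{r/2}$. Every law in $\mathcal P_2$ with mean $-g$ has*
$$\mathcal N\le(8+o(1))\,g^{-2}\log(g/C).$$
*If the law of $Y-\mu$ does not change with $C$, the constant $8$ can be replaced by $2$.*

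**Proof.** Estimates (4.1) and (4.2) still hold. Let $\mu>0$ and $\mu'=\min(\mu,1/\lambda)$. By monotonicity of $\varphi$, Jensen's inequality, and (4.5),
$$E[V_1^\lambda]\le\log\big(1-\lambda\mu'+\lambda^2(1+\mu'^2)/2\big)-\lambda^2/2\le-\lambda\mu'/2.$$

If $\mu\le2/\lambda$, this mean is at most $-\lambda\mu/4$, and the variance is at most $\lambda^2$. If $\mu>2/\lambda$, the mean is at most $-1/2$. In that case $V_1^\lambda$ is constant on $\{Y\ge\mu/2\}$, so its variance is at most $4(\log5)^2/\mu^2\le11/\mu^2$. In both cases, Kingman's and Markov's inequalities give
$$P(\sup\nolimits_lV_l^\lambda\ge1)\le6\lambda/\mu.$$

At its first passage above $1$, the walk $V^\lambda$ is below $2$. By monotonicity and (4.5), $\exp(V_l^\lambda)$ is a supermartingale. Its maximal inequality gives
$$P(\sup\nolimits_lV_l^\lambda\ge z_\lambda)\le\frac{6\lambda}\mu e^{2-z_\lambda}=\frac C{2|\mathcal G|\mu}.$$
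Summing over $\lambda$ and adding (4.2) proves (2.2).

Now let $\mu=-g$. By (4.5),
$$E[V_1^\lambda]\ge\lambda g-\tfrac12\lambda^2-\tfrac12\lambda^2E[Y^2\min(1,\lambda|Y|)].$$
When this is positive, Wald's identity gives $E[m]\le(z_\lambda+1)/E[V_1^\lambda]$. Since $E[Y^2]\le2$, a grid point $\lambda\in[g/6,g/2]$ has $E[V_1^\lambda]\ge g^2/8$. For a fixed noise law, a grid point $\lambda=(1+o(1))g$ has $E[V_1^\lambda]\ge(1/2-o(1))g^2$, by dominated convergence. In both cases $z_\lambda=\log(g/C)+O(\Lambda)$, and $P(\text{accept})\to1$ by (4.1). $\square$

## 5 Use in probabilistic-descent direct search

Algorithm 1 of [6] polls one uniformly random unit direction. It multiplies the stepsize $\Delta_k$ by $\gamma>1$ after an acceptance and by $\theta\in(0,1)$ after a rejection.

Theorem 3.1 of [6] assumes that $f$ is bounded below with a Lipschitz gradient, and that $3\log\gamma+11\log\theta>0$. It also assumes that the test at iteration $k$ stops almost surely and is $C_k$-accurate, with
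$$C_k=\frac{c(1-\theta^2)}{2(\gamma^2-\theta^2)}\,\Delta_k^2.$$
Under these assumptions, the expected number of iterations needed to reach $\|\nabla f\|\le\epsilon$ is $O(n/\epsilon^2)$ as $\epsilon\to0$.

Tests 4.1 and 4.2 meet the requirement on the test whenever the corresponding moment bound is known and holds at all points. If $C_k$ is too large for our results to apply, one uses the test for a fixed smaller value, which is also $C_k$-accurate. The iteration bound of [6] therefore holds with either test, without Gaussianity or symmetry of the noise.

At a fixed point and along a fixed descent direction, $g=\Theta(\delta)$ as $\delta\to0$. Under a variance bound, Test 4.1 then uses $O(\delta^{-8/3}(\log\log(1/\delta))^{1/3})$ samples in expectation. Test 4.2 uses $O(\delta^{-2}\log(1/\delta))$, and so does Test 4.1 if a third moment bound is known.

## 6 Concluding remarks

We determined the optimal sample size of the boundary tests of [6] under a known $p$th moment bound, $p\ge2$. Under a variance bound, the exponent $2+r$ is optimal for symmetric boundaries. It drops to $4(1+r)/3$ with a square-root rejection boundary and an acceptance boundary whose main term is a fourth root. Reaching the exponent $2r$ requires either $p\ge1+2/r$ or a test outside the family.

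Our bounds concern one test at a given margin $g\gg C$. They do not by themselves lower the total cost of direct search, which also includes iterations where $|\mu|$ is comparable to $\delta^2$. The results are asymptotic, and we have not optimized $D$. The exact constant in Theorem 3.1(ii) is claimed only outside the exceptional set. The case $1<p<2$ is not treated.

## A Appendix (Auxiliary results)

The first result is an upper bound of Darling–Erdős type [5]. We include a proof because we need it uniformly over $\mathcal P_2$.

We use the maximal form of Bernstein's inequality [3]. For independent $W_i\le b$ with $E[W_i^2]\le1$, the centered partial sums reach $z>0$ by time $t$ with probability at most $\exp(-z^2/(2t+2bz/3))$.

**Proposition A.1.** *With $\eta$, $A$, and $N$ as in Section 4.1, $P(M_l\ge A\sqrt l\text{ for some }l\le N)=o(1)$ uniformly over $\mathcal P_2$.*

**Proof.** Assume $\mu=0$, and put $x=\sqrt{2\Lambda}$. Cover $[1,N]$ by the $O(Q)$ blocks $(t/(1+\eta),t]$ with $t=(1+\eta)^j$, $j\ge0$. A crossing in such a block implies $\max_{l\le t}S_l\ge(1+3\eta)x\sqrt t$. Define
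$$Y'=Y\mathbf 1\{Y\le\eta\sqrt t/x\},\qquad Y''=Y\mathbf 1\{\eta\sqrt t/x<Y\le x\sqrt t\}.$$
Since $E[Y'+Y'']\le0$, a crossing requires one of three events by time $t$.

1. Some observation exceeds $x\sqrt t$. This has probability at most $tP(Y>x\sqrt t)$. The values of $t$ are geometric, so the sum over blocks is $O(E[Y^2]/x^2)$.
2. The centered sums of $Y''$ reach $\eta x\sqrt t$. This has probability at most $E[(Y'')^2]/(\eta x)^2$. A given value of $Y$ contributes to $Y''$ in only $O(\log x)$ blocks, so the sum is $O(x^{-2}\log x)$.
3. The centered sums of $Y'$ reach $(1+2\eta)x\sqrt t$. By Bernstein's inequality, this has probability at most $e^{-(1+\eta)x^2/2}=Q^{-1-\eta}$. The sum is $O(Q^{-\eta})$.

All three sums tend to zero. $\square$

The second result says that a large sum is unlikely without one large summand. Its proof uses the truncation method of Fuk and Nagaev [9].

**Proposition A.2.** *Let $p\ge2$ and $\zeta\in(0,1)$. There is $K=K(p,\zeta)$ such that, for i.i.d. centered $X_i$ with $E|X_i|^p\le1$, all $t\ge1$, and all $x>0$,*
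$$P\Big(\exists\,l\le t:\ \sum_{i\le l}X_i\ge x,\ \max_{i\le l}X_i\le(1-\zeta)x\Big)\le K\frac{t^2}{x^{2p}}+Ke^{-x^2/(Kt)}.$$

**Proof.** Put $z=\zeta x$ and $y=z/8$. We may assume $y^p>t$, since otherwise the bound is trivial. The probability that two of the $X_i$ with $i\le t$ exceed $y$ is at most $(t/y^p)^2$. If at most one does, the event forces a partial sum of $X_i'=X_i\mathbf 1\{X_i\le y\}$ to reach $z$.

We have $E[X_i']\le0$, $P(X_i>1/\lambda)\le\lambda^p$, and $e^u\le1+u+u^2$ for $u\le1$. Hence $E[e^{\lambda X_i'}]\le1+\lambda^2+\lambda^pe^{\lambda y}$ for $\lambda>0$. By the maximal inequality for nonnegative supermartingales, the truncated sums reach $z$ by time $t$ with probability at most
$$\exp(-\lambda z+t\lambda^2+t\lambda^pe^{\lambda y}).$$

Take $\lambda=\min\{\log(y^p/t)/(2y),\,z/(2t)\}$. Then $t\lambda^2\le\lambda z/2$. Since $u^p\le p^pe^u$ for $u\ge0$, we also have $t\lambda^pe^{\lambda y}\le p^p(t/y^p)e^{2\lambda y}\le p^p$. The probability is therefore at most
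$$e^{p^p}e^{-\lambda z/2}\le e^{p^p}\big((t/y^p)^2+e^{-z^2/(4t)}\big).\qquad\square$$
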